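\documentclass[11pt]{article}
\usepackage{geometry,mathtools,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\title{The Cost of Pooling in Risk-Aware Offline Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the guarantees of risk-aware offline policy learning can be strengthened. Wan, Li and Wu showed that every sup-norm Lipschitz risk functional can be optimized at the risk-neutral rate $\tilde{\mathcal O}(\sqrt{d/(nb)})$, where $d$ is the Natarajan dimension of the policy class and $b$ is the overlap of the optimal policy. For the mean, such a guarantee passes automatically to a population served by many sites, each learning from its own log. For general risk functionals it does not. Even when the sites share an arbitrary random seed, we prove that the worst-case minimax suboptimality of the pooled reward distribution is
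\[
\tilde\Theta\Bigl(\sqrt{\tfrac{d}{nb}}+\tfrac{1}{(nb)^{1/4}}+\tfrac{1}{b\sqrt n}\Bigr).
\]
The second term is necessary exactly when the functional is not quasi-concave under mixtures, as for lower-tail CVaR and risk-averse mean--variance. The third is necessary for an explicit monotone functional and a class of dimension one, and disappears for Wasserstein-Lipschitz functionals. The upper bound comes from a proper learner whose reward distribution is nearly the same on independent logs.
\end{abstract}

\section{Introduction}

Hospitals, lenders and online platforms learn decision rules from logged data, and often judge them by a risk functional $\rho$ of the reward distribution. \citet{wan} give a general theory of this problem for contextual bandits. Let $\rho$ be Lipschitz in the sup norm on cumulative distribution functions (CDFs), let the policy class have Natarajan dimension $d$, and let the optimal action be logged with probability at least $b$. From $n$ records, their pessimistic learner attains suboptimality $\tilde{\mathcal O}(\sqrt{d/(nb)})$. This is also the optimal rate for the mean \citep{jin}, and they conclude that risk awareness is statistically free.

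A guarantee for the mean has a further consequence. Suppose that many sites face the same environment but cannot share their records. Each learns and deploys its own policy. By linearity, the whole population inherits the guarantee of a single site. Risk functionals behave differently. Two policies can each have lower-tail conditional value-at-risk (CVaR) equal to $1/2$, while a population split between them has CVaR close to $1/4$. Every site can therefore be exactly optimal while the pooled outcome is poor.

We determine how much of the guarantee of \citet{wan} can be extended to the pooled outcome, under their assumptions. The sites may coordinate in advance through a common random seed. The difficulty is that they must settle on nearly the same reward distribution without communicating. They cannot simply select from a common finite list, since the policy class may be infinite and the CDFs on $[0,1]$ are not totally bounded in the sup norm.

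There are three contributions. First, every Lipschitz functional that is not quasi-concave has pooled suboptimality $\Omega((nb)^{-1/4})$, on every nontrivial policy class. Second, we construct a monotone functional and a class with $d=1$ for which it is $\Omega(\min\{1,1/(b\sqrt n)\})$. With $K$ uniformly logged actions, a single site then needs $\tilde{\mathcal O}(K)$ records, whereas the pooled guarantee needs $\Omega(K^2)$ records per site. Third, we give a learner showing that, up to logarithms, these are the only additional costs. In particular, neither is multiplied by $d$. The bounds of \citet{wan} concern a single learned policy and are not contradicted.

\subsection{Related Works}

\paragraph{Risk and sampling variability.}
Sup-norm Lipschitz objectives also appear in bandits \citep{cassel} and treatment choice \citep{kock}, where the behavior of the functional under mixtures is known to matter. The closest criterion to ours is the combined-risk regret of \citet{br1,br2}, which applies a CVaR criterion jointly to the training sample and the outcome. It corresponds to our criterion without a seed. For the newsvendor problem, they show that it makes sample average approximation inconsistent and changes the optimal rate. \citet{stable} instead penalize the variation of mean welfare across samples. We know of no earlier minimax rates for pooled risk over general functionals and policy classes.

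\paragraph{Replicable learning.}
Shared seeds are the basis of replicability \citep{ilps,bun}. Our $(nb)^{-1/4}$ bound adapts the crossing argument of \citet{ilps} for testing a coin. \citet{hiy} study classifiers that approximately agree across independent samples. With all tolerances equal to $\varepsilon$, they prove that $\tilde\Omega(d/\varepsilon^4)$ samples are necessary. In the agnostic case they give an improper learner for general classes and a proper one for thresholds. We need only the reward distributions to agree, and achieve this properly for every class with $\tilde{\mathcal O}(d/\varepsilon^2+1/\varepsilon^4)$ samples at constant overlap. Our $1/(b\sqrt n)$ bound reduces to learners that see only order patterns, an idea used for private learning by \citet{almm}. To accommodate the seed, we replace Ramsey's theorem by the iterated weak limits used by \citet{kalton} for interlacing graphs.

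\section{Preliminaries}

\paragraph{Contextual bandit.}
There are $K$ actions, and rewards lie in $[0,1]$. A log consists of $n\ge2$ i.i.d.\ triples $(X_i,A_i,Y_i)$, generated in an environment $\nu$ by a known behavior policy $\beta(x,a)$. A policy $\pi$ maps contexts to actions and has reward CDF $F^\pi$. Given a class $\Pi$, write $\rho_\pi=\rho(F^\pi)$ and $\rho^*=\sup_{\pi\in\Pi}\rho_\pi$.

For $b\in(0,1/2]$, let $\mathcal V_b$ be the set of pairs $(\nu,\beta)$ in which some optimal $\pi^*\in\Pi$ satisfies $\beta(X,\pi^*(X))\ge b$ almost surely. Put $N=nb$. The letter $C$ denotes universal constants, and tildes hide powers of $\log(nK)$. Suprema over $\Pi$ are assumed measurable.

\paragraph{Policy class complexity.}
The class $\Pi$ shatters $x_1,\dots,x_m$ if there are actions $f_1(x_i)\ne f_2(x_i)$ such that all $2^m$ ways of choosing between them occur in $\Pi$. The Natarajan dimension $d$ is the largest such $m$, and we assume $1\le d<\infty$. On $n$ contexts, $\Pi$ has at most $(nK^2)^d$ restrictions \citep{natarajan}.

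\paragraph{Risk functionals.}
We call $\rho$ \emph{$L$-Lipschitz} if $|\rho(F)-\rho(G)|\le L\|F-G\|_\infty$. We call it \emph{$L$-Wasserstein-Lipschitz} if this holds with the smaller distance $W_1(F,G)=\int_0^1|F-G|$. Its \emph{mixing defect} is
\[
\gamma(\rho)=\sup_{F_0,F_1,\;s\in[0,1]}\Bigl\{\min\{\rho(F_0),\rho(F_1)\}-\rho\bigl((1-s)F_0+sF_1\bigr)\Bigr\}.
\]
Thus $\gamma(\rho)=0$ exactly when $\rho$ is quasi-concave. Appendix~\ref{app:examples} gives examples.

\paragraph{Pooled suboptimality.}
A learner knows $\rho,\Pi,\beta$ and $b$. It maps a log, private randomness and a seed $\xi$ to a policy $\hat\pi$. The seed is independent of the logs and is the same at all sites. Its distribution is chosen by the learner. As the number of sites grows, the average of their reward CDFs converges to
\[
\bar F_\xi=\E[F^{\hat\pi}\mid\xi].
\]

\begin{definition}
The minimax pooled suboptimality is
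\[
\M_n(\rho,\Pi,b)=\inf_{\text{learners}}\ \sup_{(\nu,\beta)\in\mathcal V_b}\E\bigl[\rho^*-\rho(\bar F_\xi)\bigr]_+ .
\]
\end{definition}

Our lower bounds allow $\hat\pi\notin\Pi$, and our upper bounds use $\hat\pi\in\Pi$. For the mean and $\hat\pi\in\Pi$, the loss is the usual expected suboptimality.

\section{Coordinated Risk-Aware Policy Learning}\label{sec:alg}

The learner first scores candidate quantiles for the reward distribution. It then uses the seed to select among them, from coarse to fine. We rescale $\rho$ so that $L=1$ and describe the learner for a log of size $2n$, which affects only constants. For large universal constants $C_1,C_2$, set
\[
\lambda=C_1\log n,\quad \epsilon=C_2(\lambda/N)^{1/4},\quad J=\lfloor\log_2(1/\epsilon)\rfloor,\quad
\tau_j=\epsilon2^{-j},\quad s_j=\frac{b\,2^{-j}}{J\sqrt\lambda}.
\]
If $\epsilon>1/2$, the learner returns any policy in $\Pi$.

\subsection{Scoring Candidate Quantiles}

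\paragraph{Ranks.}
Let $H$ be the CDF of a logged reward. With private uniform variables $\upsilon_i$, put
\[
U_i=H(Y_i-)+\upsilon_i\bigl(H(Y_i)-H(Y_i-)\bigr).
\]
Each $U_i$ is uniform, and almost surely $Y_i\le t$ if and only if $U_i\le H(t)$. The $U_i$ are unknown. Their order is observed, since it is the lexicographic order of $(Y_i,\upsilon_i)$.

Let $U_{(1)}<\dots<U_{(n)}$ be the sorted values from the second half of the log. Define $\Gamma(u)=U_{(\lceil nu\rceil)}$ on $(0,1)$, with $\Gamma(0)=0$ and $\Gamma(1)=1$. Maps of $[0,1]$ act on vectors coordinatewise.

\paragraph{Importance sampling.}
On the first half of the log, use the weights
\[
w_{\pi,i}=\frac{\1\{A_i=\pi(X_i),\ \beta(X_i,A_i)\ge b\}}{\beta(X_i,A_i)}\le\frac1b .
\]
For $S\subseteq[n]$ and $x,t\in[0,1]$, let
\begin{gather*}
\hat c_{\pi,S}(x)=\frac1n\sum_{i\in S}w_{\pi,i}\1\{U_i\le x\},\qquad r_{\pi,S}=1-\hat c_{\pi,S}(1),\\
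\hat F_{\pi,S}(t)=r_{\pi,S}+\frac1n\sum_{i\in S}w_{\pi,i}\1\{Y_i\le t\}.
\end{gather*}
Call $(\pi,S)$ \emph{admissible} if $\pi\in\Pi$ and $r_{\pi,S}\ge0$. Then $\hat F_{\pi,S}$ is a CDF. As in \citet{wan}, the missing mass is placed at the lowest reward and will be penalized.

\paragraph{Score.}
Let $\D_j=\{i2^{-j}:0<i<2^j\}$. A vector $v\in[0,1]^{\D_J}$ proposes $v_q$ as the rank of the $q$-quantile. Its score is
\begin{equation}\label{eq:score}
V(v)=\max_{(\pi,S)\text{ admissible}}\Bigl\{\rho(\hat F_{\pi,S})-2r_{\pi,S}-\max_{q\in\D_J}|\hat c_{\pi,S}(v_q)-q|\Bigr\}.
\end{equation}
The function $V\circ\Gamma$ can be evaluated from the log. Maximizing over $S$ makes the fluctuations of $V(v)$ of order $N^{-1/2}$, whatever the dimension.

\subsection{Selection with a Shared Seed}

\paragraph{Multiscale Gibbs law.}
Let block $j$ of $v$, written $v^j$, consist of the $2^{j-1}$ coordinates in $\D_j\setminus\D_{j-1}$. For a bounded function $W$ on $[0,1]^{\D_J}$, set $W^{J}=W$ and
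\[
W^{j-1}(v^1,\dots,v^{j-1})=\tau_j\log\int e^{W^{j}(v^1,\dots,v^j)/\tau_j}\,dv^j .
\]
The law $\mu[W]$ draws the blocks in order, with conditional densities $e^{(W^j-W^{j-1})/\tau_j}$. This is a multilevel version \citep{asadi} of the exponential mechanism \citep{mt}.

\paragraph{Noisy labels.}
Let $(v^{(j)}_q)_{q\in\D_j}$ be the increasing rearrangement of $(v_q)_{q\in\D_j}$, with $v^{(j)}_0=0$ and $v^{(j)}_1=1$. Let $T_j(v)$ list the increments $v^{(j)}_{q'}-v^{(j)}_q$ over all dyadic intervals $[q,q']$ of lengths $2^{-1},\dots,2^{-j}$. Each $v^{(j)}_q$ with $q\in\D_j$ is a sum of at most $j$ entries of $T_j(v)$. Given the log, consider the joint law
\begin{equation}\label{eq:joint}
u\sim\mu[V\circ\Gamma],\qquad \ell_j=T_j(u)+s_jZ_j\quad(1\le j\le J),
\end{equation}
where the $Z_j$ are independent standard Gaussian vectors. Adding noise to dyadic increments is the tree mechanism of \citet{dnpr} and \citet{css}. Here it hides the error in the estimated ranks.

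\paragraph{Output.}
The seed consists of $J$ independent copies of the seed in Lemma~\ref{lem:corr}. The learner uses the $j$th copy to draw $\ell_j$ from its conditional density given $\ell_1,\dots,\ell_{j-1}$. It then privately draws $(u,Z_1,\dots,Z_J)$ given the labels, so that \eqref{eq:joint} holds. It returns a policy $\hat\pi$ attaining $V(\Gamma(u))$.

The next observation reduces the analysis to two sites.

\begin{proposition}\label{prop:two}
Let $\hat\pi,\hat\pi'\in\Pi$ be the outputs of two sites with the same seed. If $\rho$ is $L$-Lipschitz, then
\[
\E[\rho^*-\rho(\bar F_\xi)]_+\le\E[\rho^*-\rho_{\hat\pi}]+L\,\E\|F^{\hat\pi}-F^{\hat\pi'}\|_\infty .
\]
The same holds with $W_1$ if $\rho$ is $L$-Wasserstein-Lipschitz.
\end{proposition}

\begin{proof}
We have $[\rho^*-\rho(\bar F_\xi)]_+\le\rho^*-\rho_{\hat\pi}+L\|F^{\hat\pi}-\bar F_\xi\|$ in the relevant norm. Apply Jensen's inequality to $\bar F_\xi=\E[F^{\hat\pi'}\mid\xi,\hat\pi]$.
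\end{proof}

\section{Theoretical Results}\label{sec:results}

We state the upper bounds first and then show that each term is necessary.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $\rho$ be $L$-Lipschitz. On every instance in $\mathcal V_b$, the learner of Section~\ref{sec:alg} satisfies
\[
\E[\rho^*-\rho_{\hat\pi}]+L\,\E\|F^{\hat\pi}-F^{\hat\pi'}\|_\infty
\le CL\Biggl(\sqrt{\frac{d\log(nK)}{nb}}+\frac{\log^4n}{(nb)^{1/4}}+\frac{\log^4n}{b\sqrt n}\Biggr).
\]
Hence the right side also bounds $\M_n(\rho,\Pi,b)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Level $j$ has about $2^j$ coordinates and temperature $\epsilon2^{-j}$, so it costs about $\epsilon$ in value. Two sites separate at that level with probability about $2^j(\epsilon+1/(b\sqrt n))$, and their CDFs then differ by about $2^{-j}$. All levels contribute equally, and $d$ plays no part in this balance.

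\begin{theorem}\label{thm:special}
In the bound on $\M_n(\rho,\Pi,b)$ in Theorem~\ref{thm:upper}:
\begin{enumerate}
\item[(a)] the third term can be removed if $\rho$ is $L$-Wasserstein-Lipschitz;
\item[(b)] the second and third terms can be removed if $\gamma(\rho)=0$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:special}. Part (b) needs no seed. It is the pessimistic guarantee of \citet{wan} combined with quasi-concavity.

\subsection{Lower Bounds}

The first lower bound applies to every functional and every class. It does not require monotonicity.

\begin{theorem}\label{thm:lower}
Let $K\ge3$ and $nb\ge1$. Let $\rho$ be $L$-Lipschitz, and put $\omega(\rho)=\sup\rho-\inf\rho$. Then
\[
\M_n(\rho,\Pi,b)\ge\max\Biggl\{\frac{\omega(\rho)^2}{128L}\min\Bigl\{1,\sqrt{\frac d{nb}}\Bigr\},\ \frac{\gamma(\rho)^{3/2}}{41\sqrt L}\,\frac1{(nb)^{1/4}}\Biggr\}.
\]
Without a seed, the minimax value is at least $\gamma(\rho)$ for every $n$.
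\end{theorem}

See Appendix~\ref{app:lower} for the proof. The last assertion explains why we allow a seed.

For the third term we use the functional
\[
\rho_\diamond(F)=\sup_{0<t<1/2}\bigl\{\Pb_F(Y\ge1-t)-\Pb_F(Y\le t)\bigr\}.
\]
It compares the chance of a gain above $1/2$ with the chance of an equally large loss. It is $2$-Lipschitz and monotone under stochastic dominance. Let contexts be increasing vectors $x=(x_0,\dots,x_{K-2})$ with entries in $(0,1/2)$, and let
\[
\Pi_K=\{\pi_t:0<t<1/2\},\qquad \pi_t(x)=\#\{j:x_j\le t\}\in\{0,\dots,K-1\}.
\]
These policies are totally ordered pointwise, so they cannot shatter two contexts. Thus $d=1$.

\begin{theorem}\label{thm:rank}
For every $K\ge5$ and every $n$,
\[
\M_n(\rho_\diamond,\Pi_K,1/K)\ge\frac1{1100}\min\Bigl\{1,\frac K{\sqrt n}\Bigr\}.
\]
This holds with uniform logging, even if the conditional reward distributions are known.
\end{theorem}

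The proof is in Appendix~\ref{app:rank}. Finding a good threshold $t$ is easy in this example, but all sites must find nearly the same one. On a suitable subset of the line, the seed gives them no common landmark. They are left with a location problem in which the error is of order $K/\sqrt n$.

\subsection{Minimax Optimality}

\begin{corollary}\label{cor}
Let $K\ge3$ and $nb\ge1$. The following rates hold after truncation at one.
\begin{enumerate}
\item[(i)] If $\rho$ is Lipschitz, nonconstant and quasi-concave, then $\M_n=\tilde\Theta(\sqrt{d/(nb)})$ for every $\Pi$.
\item[(ii)] If $\rho$ is Wasserstein-Lipschitz and not quasi-concave, then $\M_n=\tilde\Theta(\sqrt{d/(nb)}+(nb)^{-1/4})$ for every $\Pi$.
\item[(iii)] If $K\ge1/b\ge5$, the supremum of $\M_n$ over $1$-Lipschitz $\rho$ and classes of dimension at most $d$ is
\[
\tilde\Theta\Bigl(\sqrt{\frac d{nb}}+\frac1{(nb)^{1/4}}+\frac1{b\sqrt n}\Bigr).
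\]
\end{enumerate}
The constants depend on $\rho$ in (i) and (ii), and are universal in (iii).
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper}--\ref{thm:rank}. For (iii), use $\rho_\diamond/2$ and note that $\omega(\rho_\diamond)\ge\gamma(\rho_\diamond)\ge1/4$ by Appendix~\ref{app:examples}. Apply Theorem~\ref{thm:rank} with $\lfloor1/b\rfloor$ actions. Any further actions are never logged and have reward $1/2$.
\end{proof}

Pooled accuracy $\varepsilon$ thus takes $\tilde\Theta\bigl(\frac d{b\varepsilon^2}+\frac1{b\varepsilon^4}+\frac1{b^2\varepsilon^2}\bigr)$ records per site in the worst case. For the mean, only the first term appears.

\section{Conclusion}

The risk-neutral rate of \citet{wan} extends to pooled outcomes exactly for the quasi-concave Lipschitz functionals. For every other one, a shared seed is necessary, and the best exponent of $n$ drops from $1/2$ to $1/4$. Pooling also separates the sup-norm class from the Wasserstein class, since only the former can require a sample size quadratic in $1/b$.

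Some questions remain. Our learner uses the value of $b$ and is not computationally efficient, and we have not optimized the logarithms. We prove the third term necessary when about $1/b$ actions are available. Its correct form for $K\ll1/b$ is not determined here.

\appendix

\section{Common Risk Functionals and their Mixing Defects}\label{app:examples}

\paragraph{Quasi-concave functionals.}
The mean and the entropic risk are monotone transforms of linear functionals of $F$. A distortion functional $\int g(1-F)$ with concave $g$ is concave in $F$. This includes the upper-tail CVaR as defined by \citet{wan}. All of these have $\gamma=0$.

\paragraph{Lower-tail CVaR.}
For $\alpha\in(0,1)$, the functional $\alpha^{-1}\int_0^\alpha F^{-1}$ is $\alpha^{-1}$-Wasserstein-Lipschitz. The point mass at $1/2$ and $\mathrm{Bern}(1-\alpha/2)$ both have value $1/2$. Their mixture with weight $\alpha/(2-\alpha)$ on the point mass has value $1/(4-2\alpha)$. Hence $\gamma\ge(1-\alpha)/(4-2\alpha)$.

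\paragraph{Mean--variance.}
For $a>0$, the functional $\E Y-a\operatorname{Var}Y$ is $(1+4a)$-Wasserstein-Lipschitz. For $p<1$ close to one, $\mathrm{Bern}(p)$ and the point mass at $p-ap(1-p)$ have equal values and different means. Mixing them adds variance, so $\gamma>0$.

\paragraph{The functional $\rho_\diamond$.}
If $0<x<x'<1/2$ and $Y$ is uniform on $\{x',1-x\}$, then
\begin{equation}\label{eq:cell}
\Pb(Y\ge1-t)-\Pb(Y\le t)=\tfrac12\1\{x\le t<x'\}\qquad(0<t<1/2).
\end{equation}
Each such law has value $1/2$. An equal mixture of two with disjoint intervals $[x,x')$ has value $1/4$. Hence $\gamma(\rho_\diamond)\ge1/4$.

\section{Proofs for Section~\ref{sec:results}}

Write $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use that $\TV\le\Hel$ and that $\Hel^2$ is subadditive over products.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Take $L=1$ and put $\Lambda=\log(2(n+1)(nK^2)^d)$. The left side is at most $2$, so we may assume $\epsilon\le1/2$ and $\Lambda\le N/16$.

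\emph{Step I: What the score certifies.}
Let $c_\pi(x)=\E[w_{\pi,1}\1\{U_1\le x\}]$. This function is nondecreasing and $(1/b)$-Lipschitz, with values in $[0,1]$. Also $c_{\pi^*}(1)=1$, and $0\le F^\pi-c_\pi\circ H\le1-c_\pi(1)$. Put
\[
\Delta=\sup_{\pi\in\Pi}\|\hat c_{\pi,[n]}-c_\pi\|_\infty,\qquad
e_\pi(v)=1-c_\pi(1)+\max_{q\in\D_J}|c_\pi(v_q)-q|.
\]
Fix an admissible $(\pi,S)$, and write $r=r_{\pi,S}$. The discarded mass $\delta=\frac1n\sum_{i\notin S}w_{\pi,i}$ is at most $r+\Delta-(1-c_\pi(1))$. Moreover $-\Delta\le c_\pi-\hat c_{\pi,S}\le\Delta+\delta$. Since $\hat F_{\pi,S}=r+\hat c_{\pi,S}\circ H$ on $[0,1]$, we get
\begin{equation}\label{eq:basic}
\|c_\pi-\hat c_{\pi,S}\|_\infty+1-c_\pi(1)\le r+2\Delta,\qquad
\|F^\pi-\hat F_{\pi,S}\|_\infty\le r+2\Delta .
\end{equation}
Consequently, any $\pi$ attaining $V(v)$ satisfies
\begin{equation}\label{eq:A}
\rho^*-\rho_\pi+e_\pi(v)\le\rho^*-V(v)+4\Delta .
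\end{equation}
For $\pi^*$, a maximal admissible $S$ has $r\le\Delta+1/N$. Substituting this pair in \eqref{eq:score} gives
\begin{equation}\label{eq:B}
V(v)\ge\rho^*-e_{\pi^*}(v)-8\Delta-4/N .
\end{equation}

\emph{Step II: Concentration.}
The vectors $(w_{\pi,i}\1\{U_i\le x\})_{i\le n}$ number at most $(n+1)(nK^2)^d$, and each has squared norm at most $n(1+\Delta)/b$. Symmetrization and the sub-Gaussian maximal inequality give $\E\Delta\le\sqrt{8\Lambda(1+\E\Delta)/N}$. Hence
\begin{equation}\label{eq:Delta}
\E\Delta\le4\sqrt{\Lambda/N}.
\end{equation}

Fix $v$ and let $(\pi,S)$ attain $V(v)$. If some records are changed, deleting their indices from $S$ leaves an admissible pair for the new log. Deleting $i$ lowers the objective in \eqref{eq:score} by at most $4w_{\pi,i}/n$. Admissibility gives $\sum_{i\in S}(4w_{\pi,i}/n)^2\le16/N$. By Lemma~\ref{lem:tal}, the deterministic function $\bar V=\E V$ satisfies
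\begin{equation}\label{eq:psi}
\E\exp\bigl(\sqrt N\,|V(v)-\bar V(v)|/C\bigr)\le2\qquad\text{for every }v .
\end{equation}

\emph{Step III: Straightening the ranks.}
Let $M=\lceil1/b\rceil$ and $\kappa=\sqrt{\lambda M/n}$. For large $C_2$ we have $\kappa\le1/4$ and $\kappa N\ge\lambda$. Let $\mathcal E$ be the event that every interval of length $4\kappa b$ contains at most $16\kappa N$ of $U_1,\dots,U_n$, and that
\begin{equation}\label{eq:Gamma}
|\Gamma(y)-\Gamma(x)-(y-x)|\le\sqrt{\lambda(y-x)/n}+\lambda/n\qquad(0\le x<y\le1).
\end{equation}
Recall that $U_{(i+l)}-U_{(i)}$ has the law of $U_{(l)}$. Bernstein's inequality for binomials and a union bound therefore give $\Pb(\mathcal E^c)\le1/n$ for large $C_1$.

On $\mathcal E$, let $\Phi$ interpolate $\Gamma$ linearly at the points $i/M$. Then \eqref{eq:Gamma} yields
\begin{equation}\label{eq:Phi}
|\Phi'-1|\le2\kappa,\qquad \|\Phi-\Gamma\|_\infty\le4\kappa b,\qquad
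|\Phi(y)-\Phi(x)-(y-x)|\le6\sqrt{\lambda(y-x)/n}.
\end{equation}
For the last bound, split $[x,y]$ into an interval between grid points and at most two pieces of single cells. In particular, $\Phi$ is an increasing bijection of $[0,1]$, and $|V\circ\Gamma-V\circ\Phi|\le16\kappa$.

Changing variables one block at a time shows that, if $u\sim\mu[V\circ\Gamma]$, then $\Phi(u)\sim\mu[W]$, where
\[
W(v)=V\bigl(\Gamma(\Phi^{-1}v)\bigr)+\sum_{j=1}^J\tau_j\sum_{q\in\D_j\setminus\D_{j-1}}\log(\Phi^{-1})'(v_q).
\]
Since $\sum_j\tau_j2^{j-1}=\epsilon J/2\le1/2$, we have $|W-V|\le18\kappa$. Off $\mathcal E$, define $W=V$. For large $C_2$, \eqref{eq:psi} now gives $\E e^{|W(v)-\bar V(v)|/\epsilon^2}\le2$. As $\epsilon^2\le\tau_J$, Lemma~\ref{lem:gibbs}(b) implies
\begin{equation}\label{eq:stable}
\E\,\TV(\mu_j[W],\mu_j[\bar V])\le4\epsilon2^j,
\end{equation}
where $\mu_j$ is the law of the first $j$ blocks.

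\emph{Step IV: Accuracy.}
Choose $x_q$ with $c_{\pi^*}(x_q)=q$. On $\mathcal E$ the jumps of $\Gamma$ are at most $\lambda/n$, so some $U_{(i)}$ lies within $\lambda/n$ of $x_q$. Hence $e_{\pi^*}\circ\Gamma\le\lambda/N$ on a box of side $1/n$. Put $e=e_{\hat\pi}(\Gamma(u))$. By \eqref{eq:A}, \eqref{eq:B} and Lemma~\ref{lem:gibbs}(a),
\begin{equation}\label{eq:acc}
\E[\rho^*-\rho_{\hat\pi}+e]\le12\,\E\Delta+C\lambda/N+\epsilon J\log n .
\end{equation}

\emph{Step V: The labels agree.}
Let $P_j$ be the law of $(\ell_1,\dots,\ell_j)$ given the log. Let $\bar P_j$ be the corresponding law when $u\sim\mu[\bar V]$. The latter does not depend on the log.

The increments at each dyadic length sum to one, and $\Phi$ commutes with sorting. So \eqref{eq:Phi} gives $\|T_j(\Phi(u))-T_j(u)\|_2^2\le36J\lambda/n$ on $\mathcal E$. Two Gaussians with covariance $s^2I$ and means at distance $a$ have total variation at most $a/(2s)$. Together with \eqref{eq:stable}, this gives
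\[
\E\,\TV(P_j,\bar P_j)\le\frac1n+4\epsilon2^j+\sum_{i\le j}\frac{3\sqrt{J\lambda/n}}{s_i}\le C2^j\zeta,
\qquad \zeta=\epsilon+\frac{J^{3/2}\lambda}{b\sqrt n}.
\]

Use the seed to draw reference labels $\bar\ell\sim\bar P_J$ by the same sequential procedure. The prefix $\bar\ell_{<j}$ is independent of the log and of the $j$th part of the seed. By Lemma~\ref{lem:corr}, the probability that $\ell$ and $\bar\ell$ first differ at level $j$ is at most
\[
2\,\E\,\TV\bigl(P_j(\cdot\mid\bar\ell_{<j}),\bar P_j(\cdot\mid\bar\ell_{<j})\bigr)
\le2\,\E\bigl[\TV(P_{j-1},\bar P_{j-1})+\TV(P_j,\bar P_j)\bigr]\le C2^j\zeta .
\]
Two sites have the same $\bar\ell$. Let $j^*$ be the number of initial labels on which they agree. Then $\Pb(j^*<j)\le C2^j\zeta$, and so
\begin{equation}\label{eq:jstar}
\E\,2^{-j^*}\le2^{-J}+CJ\zeta\le CJ\zeta .
\end{equation}

\emph{Step VI: The CDFs agree.}
Mark the second site by primes. Outside an event of probability $C/n$, both $\mathcal E$ and $\mathcal E'$ hold, and all Gaussian coordinates at both sites are at most $\sqrt\lambda$ in absolute value. Suppose $j=j^*\ge1$. The equality $\ell_j=\ell_j'$ then gives $|u^{(j)}_q-u'^{(j)}_q|\le2b2^{-j}$. For $v=\Gamma(u)$ and $v'=\Gamma'(u')$, \eqref{eq:Gamma} implies
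\[
|v^{(j)}_q-v'^{(j)}_q|\le2b2^{-j}+4\sqrt{\lambda/n}\qquad(q\in\D_j).
\]
Sorting does not increase $\max_{q\in\D_j}|c_\pi(v_q)-q|$. Thus $c_{\hat\pi}(v^{(j)}_q)$ and $c_{\hat\pi'}(v^{(j)}_q)$ are both within
\[
\eta=e+e'+2^{1-j}+4\sqrt{\lambda/n}\,/b
\]
of $q$. Monotonicity gives $\|c_{\hat\pi}-c_{\hat\pi'}\|_\infty\le2^{-j}+2\eta$. Therefore
\[
\|F^{\hat\pi}-F^{\hat\pi'}\|_\infty\le C\bigl(2^{-j^*}+e+e'+\zeta\bigr),
\]
which is also true when $j^*=0$. Take expectations and use \eqref{eq:Delta}, \eqref{eq:acc}, \eqref{eq:jstar} and $J\le\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:special}}\label{app:special}

\begin{proof}
Keep the normalization $L=1$ and the notation above.

(a) We work directly with rewards instead of ranks. For a CDF $F$, let
\[
D(F,v)=\max_{q\in\D_J}\operatorname{dist}\bigl(q,\,[F(v_q-1/n),F(v_q+1/n)]\bigr).
\]
Replace the last term in \eqref{eq:score} by $D(\hat F_{\pi,S},v)$. Draw $v\sim\mu[V]$ with the seed, using its blocks as the labels, and return a policy attaining $V(v)$.

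The function $D(\cdot,v)$ is $1$-Lipschitz in the sup norm. So \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:psi} hold with $e_\pi(v)=D(F^\pi,v)$. We have $e_{\pi^*}(v)=0$ if every $v_q$ is at distance less than $1/n$ from the $q$-quantile of $F^{\pi^*}$. This gives \eqref{eq:acc} with $e=e_{\hat\pi}(v)$. Inequality \eqref{eq:stable} holds with $W=V$, and Step V gives \eqref{eq:jstar} with $\zeta=\epsilon$.

Suppose two sites agree on $j$ blocks, and put $\eta=e+e'$. Let $t$ be at distance at least $1/n$ from all $v_q$ with $q\in\D_j$. For each such $q$, their two CDFs at $t$ are either both at most $q+\eta$ or both at least $q-\eta$. They therefore differ at $t$ by at most $2^{-j}+2\eta$. It follows that
\[
W_1(F^{\hat\pi},F^{\hat\pi'})\le2^{-j^*}+2(e+e')+2^{J+1}/n .
\]
Since $2^J/n\le\epsilon$, Proposition~\ref{prop:two} proves the claim.

(b) Maximize $\rho(\hat F_{\pi,S})-2r_{\pi,S}$ over admissible pairs. By \eqref{eq:basic}, the output satisfies $\rho^*-\rho_{\hat\pi}\le7\Delta+3/N$. The summands defining $\Delta$ have range and variance at most $1/b$. Talagrand's inequality for empirical processes \citep{bousquet} gives
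\[
\Delta\le2\E\Delta+C\bigl(\sqrt{\log n/N}+\log n/N\bigr)
\]
with probability at least $1-1/n$. On this event $\rho_{\hat\pi}\ge\rho^*-C\sqrt{\Lambda/N}$.

The corresponding superlevel set of $\rho$ is convex and closed in the sup norm. It contains the conditional mean of $F^{\hat\pi}$ on this event, because averages of i.i.d.\ random CDFs converge uniformly. That conditional mean is within $1/n$ of $\bar F_\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Step I: A family with two relevant actions.}
Suppose $\gamma(\rho)>0$. For CDFs $F_0,F_1$ and $0\le\theta\le\bar\theta=\arcsin1<2$, put
\[
G_\theta=\cos^2\theta\,F_0+\sin^2\theta\,F_1,\qquad\psi(\theta)=\rho(G_\theta).
\]
The sup distance and the Hellinger distance between $G_\theta$ and $G_{\theta'}$ are both at most $|\theta-\theta'|$. Choose $F_0,F_1,\theta_0$ with
\[
g=\min\{\psi(0),\psi(\bar\theta)\}-\psi(\theta_0)>0 .
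\]
Here $g\le L$, and $g$ can be arbitrarily close to $\gamma(\rho)$. Subtract a constant so that $\psi(\theta_0)=0$.

Concentrate the context on a point where two policies of $\Pi$ take different actions $a_1,a_2$. Log each with probability $b$, and give the remaining probability to a third action. In environment $(\theta_1,\theta_2)$, where $\theta_1\le\theta_0\le\theta_2$, action $a_i$ has reward law $G_{\theta_i}$. All other actions have law $G_{\theta_0}$. For each seed, the pooled CDF is $G_\vartheta$ for some $\vartheta\in[\theta_1,\theta_2]$, and $\vartheta$ is continuous in $(\theta_1,\theta_2)$. Every environment used below has $\rho^*>0$, and hence lies in $\mathcal V_b$.

Consider the polygonal path $(\theta_0,\bar\theta)\to(0,\bar\theta)\to(0,\theta_0)$, on which $\rho^*\ge g$. We have $\vartheta\ge\theta_0$ at its start and $\vartheta\le\theta_0$ at its end. A learner without a seed thus has $\vartheta=\theta_0$, and loss at least $g$, at some point of the path. This proves the last assertion of the theorem.

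\emph{Step II: A short path.}
For $0<l\le g$, let $I(l)$ be the interval between the nearest points on either side of $\theta_0$ at which $\psi=l$. These intervals increase with $l$, and $\psi\le l$ on $I(l)$. Fix an integer $m\ge1$ and put $h=g/(2m)$. By pigeonhole, there is $l\in[g/2,g-h]$ such that $I(l)=[x,y]$ and $I(l+h)=[x',y']$ satisfy
\[
0<T=(x-x')+(y'-y)\le2/m .
\]
Traverse $(x,y')\to(x',y')\to(x',y)$ at unit speed, with parameter $z\in[0,T]$. Throughout, $\rho^*\ge l+h\ge g/2$.

Fix a seed, and let $\mathcal L(z)$ be its pooled loss. If $\vartheta(0)\le\theta_0$, then $\vartheta(0)\in I(l)$, so $\mathcal L(0)\ge h$. Likewise $\vartheta(T)\ge\theta_0$ implies $\mathcal L(T)\ge h$. In the remaining case, $\vartheta(z_0)=\theta_0$ for some $z_0$.

The laws of the log at $z$ and $z_0$ have total variation at most $\sqrt N|z-z_0|$. The pooled CDFs therefore differ by at most $(1+\sqrt N)|z-z_0|$. Hence $\mathcal L(z)\ge g/4$ whenever $|z-z_0|\le\eta$, where $\eta=g/(8L\sqrt N)\le1/8$. In all cases,
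\[
\mathcal L(0)+\mathcal L(T)+\frac1T\int_0^T\mathcal L(z)\,dz\ge\min\Bigl\{\frac g{2m},\ \frac g4,\ \frac{g\eta m}8\Bigr\}.
\]
Take $m=\lceil2/\sqrt\eta\rceil\le2.4/\sqrt\eta$ and average over the seed. This gives $3\M_n\ge g\sqrt\eta/4.8$. Letting $g\to\gamma(\rho)$ proves the bound involving $\gamma(\rho)$.

\emph{Step III: The dimension term.}
This step uses Assouad's method, as in Theorem 5 of \citet{wan}. Choose $F_0,F_1$ with $\omega=\rho(F_1)-\rho(F_0)>0$. Put $F_s=(1-s)F_0+sF_1$, $\phi(s)=\rho(F_s)$ and $a=\omega/(4L)\le1/4$.

Let $s^*$ maximize $\phi(s)-\omega s/4$ on $[0,1-a]$. Comparison with $s=1-a$ gives $\phi(s^*)\ge\phi(0)+\omega/2$, so $s^*\ge2a$. Moreover,
\begin{equation}\label{eq:slope}
\phi(s^*)-\phi(s)\ge\omega(s^*-s)/4\qquad(0\le s\le s^*).
\end{equation}

Let the context be uniform on a shattered set $\{x_1,\dots,x_d\}$, and log each of $f_1(x_i),f_2(x_i)$ with probability $b$. Put $\delta=\frac a2\min\{1,\sqrt{d/N}\}$. For $\sigma\in\{1,2\}^d$, give action $f_{\sigma_i}(x_i)$ the law $F_{s^*}$ at $x_i$, and give all other actions the law $F_{s^*-\delta}$.

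A policy that misses a fraction $p$ of the designated actions has CDF $F_{s^*-p\delta}$. By \eqref{eq:slope}, the designated policy is optimal, so the instance lies in $\mathcal V_b$. Also the pooled loss is at least $\omega\delta\,\E[p\mid\xi]/4$.

Changing one $\sigma_i$ changes the law of the log by
\[
\Hel^2\le\frac{2N}d\cdot\frac{\delta^2}{s^*(1-s^*)}\le\frac{2a}3\le\frac16 .
\]
For uniform $\sigma$, each designated action is therefore missed with probability at least $1/4$. Thus $\M_n\ge\omega\delta/16$. Let $\omega\to\omega(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\begin{proof}
\emph{Step I: The instances.}
Put $k=K-2\ge3$ and log actions uniformly. At context $x$, action $a\in[k]$ has reward uniform on $\{x_a,1-x_{a-1}\}$. We say that it selects the \emph{cell} $[x_{a-1},x_a)$. The other actions have reward $1/2$ and select no cell. By \eqref{eq:cell},
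\begin{equation}\label{eq:hit}
\rho_\diamond(\bar F_\xi)=\tfrac12\sup_t\Pb\bigl(\text{the cell selected at a fresh context contains }t\bigm|\xi\bigr).
\end{equation}

Only the context distribution remains to be chosen. Let $m$ be a large even integer and $R=km$. Define a probability mass function on the integers by
\[
p(z)\propto\bigl(\min\{z,R-z\}\bigr)_+^2 .
\]
Its normalizing constant is $R^3/12+R/6$. Hence $p\le3/R$ everywhere, and $p\ge1/(2R)$ on $[R/4,3R/4]$. A unit shift of $p$ has $\Hel^2\le12/R^2$, so
\begin{equation}\label{eq:shift}
\Hel\bigl(p,p(\cdot-h)\bigr)\le\sqrt{12}\,h/R\qquad(h\in\mathbb N).
\end{equation}
For points $0<y_0<\dots<y_{2R}<1/2$, to be chosen below, the context is
\[
X=(y_Z,y_{Z+m},\dots,y_{Z+km}),\qquad Z\sim p .
\]
The point $y_R$ always lies in a cell of $X$, and $\pi_{y_R}$ selects that cell. Thus $\rho^*=1/2$.

Let $\mathbf Z=(Z_0,\dots,Z_n)$ generate the fresh context and the $n$ logged contexts, in that order. Say that action $a\in[k]$ \emph{hits} the integer $\iota$ if $Z_0+(a-1)m\le\iota<Z_0+am$. Let $s_\xi(\iota)$ be the probability, given the seed, that the learner's action at the fresh context hits $\iota$. By \eqref{eq:hit}, the pooled loss is
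\begin{equation}\label{eq:loss}
\tfrac12\bigl(1-\max_\iota s_\xi(\iota)\bigr).
\end{equation}

\emph{Step II: Reduction to order patterns.}
Fix a learner and an increasing sequence $(t_i)_{i\in\mathbb N}$ in $(0,1/2)$. A list of $n+1$ contexts with entries in this sequence is determined by two objects. One is its order pattern $P$, including ties. The other is the set $A\subset\mathbb N$ of indices that occur. There are finitely many patterns.

Let $g_{a,P}(A)\in L^2(\xi)$ be the probability, as a function of the seed, that the learner plays $a$ at the first context after training on the others. This probability averages over logged actions, rewards and private randomness. It does not depend on the context distribution.

Apply Lemma~\ref{lem:weak} to these maps with $\eta=1/m$, and take $y_0<\dots<y_{2R}$ from $\{t_i:i\in\mathbb M\}$. Weak limits are linear and preserve nonnegativity. So $(g^\circ_{a,P}(\xi))_a$ is a probability vector for almost every $\xi$. It defines a rule that uses only the pattern of the integers $Z_i+jm$. Let $s^\circ_\xi(\iota)$ be the probability that this rule hits $\iota$. We claim that
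\begin{equation}\label{eq:close}
\E\max_\iota|s_\xi(\iota)-s^\circ_\xi(\iota)|\to0\qquad(m\to\infty).
\end{equation}

Fix $\iota$. For each $\mathbf Z$, at most one action hits it. Thus $s_\xi(\iota)-s^\circ_\xi(\iota)$ is an average over $\mathbf Z$ of terms that are either zero or of the form $g_{a,P}(A)-g^\circ_{a,P}$. Expand its squared $L^2(\xi)$ norm using two independent copies of $\mathbf Z$. Their index sets intersect with probability at most $(n+1)^2(2k+1)\cdot3/R\le7(n+1)^2/m$. When the sets are disjoint, Lemma~\ref{lem:weak} bounds the inner product by $1/m$. Therefore
\[
\E|s_\xi(\iota)-s^\circ_\xi(\iota)|^2\le8(n+1)^2/m .
\]
Both $s_\xi$ and $s_\xi^\circ$ vanish outside $[0,2R]$. Both change by at most $(k+1)\cdot3/R\le4/m$ between consecutive integers, since a change requires a cell endpoint at that position. A grid of spacing $\lceil\sqrt m\rceil$ now bounds the left side of \eqref{eq:close} by $Cm^{-1/2}+Cn\sqrt k\,m^{-1/4}$. This proves the claim.

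\emph{Step III: A rule based on patterns must miss.}
Fix a seed and an integer $\iota$, and put $h=\lfloor\min\{m,R/(8\sqrt n)\}\rfloor$. Adding $h$ to every $Z_i$ does not change the pattern. Hence $1-s^\circ_\xi(\iota)$ equals both the probability of missing $\iota$ under the original law and the probability of missing $\iota+h$ under the shifted law.

Let $B$ be the set of integers congruent modulo $m$ to one of $\iota+1,\dots,\iota+h$. If $Z_0\in B$, no action hits both $\iota$ and $\iota+h$. Summing the minimum of the two laws over this event gives
\[
2\bigl(1-s^\circ_\xi(\iota)\bigr)\ge\Bigl(1-\TV\bigl(p^{\otimes n},p(\cdot-h)^{\otimes n}\bigr)\Bigr)\sum_{z\in B}\min\{p(z),p(z-h)\}.
\]
By \eqref{eq:shift}, the first factor is at least $1/2$. For $z\in[3R/8,3R/4]$, the minimum is at least $1/(2R)$. This interval contains at least $\lfloor3k/8\rfloor h\ge kh/5$ points of $B$. We obtain $1-s^\circ_\xi(\iota)\ge h/(40m)$ for all $\iota$ and almost every seed.

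Let $m\to\infty$. By \eqref{eq:loss} and \eqref{eq:close}, the worst-case pooled loss of the learner is at least $\frac1{80}\min\{1,k/(8\sqrt n)\}$. Since $k\ge3K/5$, the theorem follows.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:gibbs}
The multiscale Gibbs law has the following properties.
\begin{enumerate}
\item[(a)] For every box $B\subseteq[0,1]^{\D_J}$ of side $1/n$, we have $\int W\,d\mu[W]\ge\inf_BW-\frac12\epsilon J\log n$.
\item[(b)] Let $W$ be random and $\bar W$ deterministic. Suppose $\sigma\le\tau_J$ and $\E e^{|W(v)-\bar W(v)|/\sigma}\le2$ for every $v$. Then $\E\,\TV(\mu_j[W],\mu_j[\bar W])\le4\sigma/\tau_j$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_j$ and $\bar p_j$ be the conditional densities of block $j$ under $\mu[W]$ and $\mu[\bar W]$.

(a) We have $\int W^jp_j=W^{j-1}+\tau_j\int p_j\log p_j\ge W^{j-1}$. Hence $\int W\,d\mu[W]\ge W^0$. Restricting each integral in the recursion to $B$ gives $W^0\ge\inf_BW-\sum_j\tau_j2^{j-1}\log n$.

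(b) Put $\delta_j=W^j-\bar W^j$, so that $e^{\delta_{j-1}/\tau_j}=\int e^{\delta_j/\tau_j}\bar p_j$. Both $x^{\tau_j/\sigma}$ and $x^{-\tau_j/\sigma}$ are convex. Jensen's inequality therefore gives
\[
e^{|\delta_{j-1}|/\sigma}\le\int e^{|\delta_j|/\sigma}\bar p_j .
\]
Since $\bar p_j$ is deterministic, the assumed moment bound passes to every $\delta_j$. In particular, $\E|\delta_j|\le\sigma$ at every point. For each fixed prefix,
\[
\E\,\TV(p_j,\bar p_j)=\E\int\bigl(1-e^{(\delta_j-\delta_{j-1})/\tau_j}\bigr)_+\bar p_j\le2\sigma/\tau_j .
\]
The total variation between the joint laws is at most the sum of these conditional distances, with prefixes drawn from $\mu[\bar W]$. Finally, $\sum_{i\le j}2\sigma/\tau_i\le4\sigma/\tau_j$.
\end{proof}

\begin{lemma}[Correlated sampling; see \citealp{angel}]\label{lem:corr}
There is a seed that determines, for every density $p$ on $\mathbb R^m$, a sample $\ell_p\sim p$ such that $\Pb(\ell_p\ne\ell_{p'})\le2\TV(p,p')$.
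\end{lemma}

\begin{proof}
Take a unit-rate Poisson process of points $(\ell,y,t)\in\mathbb R^m\times[0,\infty)^2$. Among those with $y\le p(\ell)$, select the one with least $t$. Two densities select the same point with probability $\int\min\{p,p'\}/\int\max\{p,p'\}\ge1-2\TV(p,p')$.
\end{proof}

\begin{lemma}[Talagrand; see \citealp{ledoux}, Section 4.2]\label{lem:tal}
Let $f$ be a function of independent variables. Suppose that for every $x$ there are $a_i(x)\ge0$ with $\sum_ia_i(x)^2\le s^2$ such that $f(x)\le f(y)+\sum_ia_i(x)\1\{x_i\ne y_i\}$ for all $y$. Then
\[
\Pb(|f-\operatorname{med}f|\ge t)\le4e^{-t^2/(4s^2)}.
\]
In particular, $\E e^{|f-\E f|/(Cs)}\le2$.
\end{lemma}

\begin{lemma}[after \citealp{kalton}]\label{lem:weak}
Consider finitely many bounded maps $g$ into one Hilbert space, each defined on the subsets of $\mathbb N$ of some size $r_g\le r$. Fix a free ultrafilter. Let $g^\circ$ be the iterated weak limit of $g(a_1,\dots,a_{r_g})$ along it, where $a_1<\dots<a_{r_g}$ and the largest index is sent to infinity first. For every $\eta>0$ there is an infinite $\mathbb M\subseteq\mathbb N$ such that
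\[
|\langle g(A)-g^\circ,\ f(B)-f^\circ\rangle|\le\eta
\]
for any two of the maps $g,f$, possibly equal, and all disjoint $A,B\subset\mathbb M$ of the appropriate sizes.
\end{lemma}

\begin{proof}
Extend $g$ to shorter tuples by letting $g(a_1,\dots,a_{l-1})$ be the weak limit of $g(a_1,\dots,a_l)$ in $a_l$. Then $g(\emptyset)=g^\circ$. The difference
\[
\partial g(a_1,\dots,a_l)=g(a_1,\dots,a_l)-g(a_1,\dots,a_{l-1})
\]
tends weakly to zero in $a_l$.

Choose the elements of $\mathbb M$ in increasing order. Require each new element $a$ to satisfy $|\langle\partial g(A',a),\partial f(B')\rangle|\le\eta/r^2$ for all $g,f$ and all tuples $A',B'$ of earlier elements for which this is defined. There are finitely many conditions, and each holds on a set in the ultrafilter. So the choice is possible.

Now $g(A)-g^\circ$ is the sum of $\partial g$ over the nonempty initial segments of $A$, and likewise for $f(B)-f^\circ$. Initial segments of disjoint sets have different largest elements. Each of the at most $r^2$ resulting inner products is therefore at most $\eta/r^2$ in absolute value.
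\end{proof}

\end{document}
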